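# A Short Proof of the Hypercube Condition for BICM at Low SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bit-interleaved coded modulation (BICM) with independent, possibly nonuniform, nonconstant bits is considered at low signal-to-noise ratio (SNR). The noise is Gaussian, and the fading is known at the receiver and has the same finite, nonzero second moment in each dimension. Agrell and Alvarado proved that such a system attains the Shannon limit −1.59 dB if and only if its labeled alphabet is a zero-mean linear projection of a hypercube. A short, self-contained proof of their theorem is given. It shows that the low-SNR slope of the generalized mutual information falls short of its optimum by exactly the fraction of the symbol energy that a least-squares fit to the centered bits leaves unexplained. The limit is therefore attained precisely when the fit is exact. The proof needs neither an auxiliary transform nor a reduction to uniform bits.

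## I. Introduction

Bit-interleaved coded modulation (BICM) [1], [2] connects a binary code to a nonbinary alphabet and lets the receiver treat the label bits separately. The rate usually associated with this receiver is the generalized mutual information (GMI), a sum of one mutual information per bit [3]. It can be influenced by moving the symbols (*geometrical shaping*) and by biasing the bits (*probabilistic shaping*) [4].

As the signal-to-noise ratio (SNR) vanishes, the best possible ratio of received bit energy to noise is the Shannon limit (SL), −1.59 dB [5]. Martinez *et al.* [6] expressed the low-SNR slope of the GMI through conditional means, for uniform bits and zero-mean alphabets, and showed that BICM can miss the SL. Stierstorfer and Fischer [7] found labelings that attain it. Agrell and Alvarado [8] extended the slope formula to nonuniform bits and proved that, for uniform bits, the SL is attained exactly by the linear projections of a hypercube. The same geometry had appeared earlier in index assignment [9].

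The characterization for arbitrary independent, nonconstant bits is the main theorem of [10, Ths. 10 and 11]; see also [11]. The proof in [10], which is the simplest earlier one known to us, introduces a transform that depends on the bit probabilities. It establishes the orthogonality relations of this transform, shows that it preserves the slope, and computes how it interacts with the Hadamard transform. The uniform result of [8] is then carried back through a case analysis in each direction.

In this paper, that chain is replaced by one observation. At low SNR, each bit contributes to the GMI in proportion to the energy of the centered conditional mean of the symbol given that bit. For independent bits these conditional means are orthogonal, so Pythagoras' theorem gives both the SL and the condition for equality. No result from [8], [10], or [11] is used, and the one analytic fact required is proved in the Appendix.

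The ingredients are classical. The sum of the centered conditional means is the projection of Hájek [12], or the first-order part of Hoeffding's decomposition [13], and the first step of our slope calculation follows [6] and [8]. The contribution is to combine them into a direct proof for all bit probabilities at once.

## II. Preliminaries

### A. Notation

We mostly follow the notation of [10], whose theorem and example numbers are quoted from the arXiv version. Vectors are bold, $\langle\cdot,\cdot\rangle$ is the Euclidean inner product, and $\circ$ is the element-wise product. For a random vector, $\operatorname{Var}(\boldsymbol X)\triangleq\mathbb E\|\boldsymbol X-\mathbb E\boldsymbol X\|^2$.

### B. System Model

The channel is
$$
\boldsymbol Y=\boldsymbol H\circ\boldsymbol X+\boldsymbol Z, \tag{1}
$$
where $\boldsymbol X$, $\boldsymbol H$, and $\boldsymbol Z$ are mutually independent vectors in $\mathbb R^N$. The noise $\boldsymbol Z$ has independent zero-mean Gaussian components of variance $N_0/2$. The receiver knows $\boldsymbol H$. Its components may be dependent or deterministic, and they have a common second moment $0<\mathbb E[H^2]<\infty$. The tail condition on $\boldsymbol H$ imposed in [8] and [10] is not needed.

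The mean of the input is $\boldsymbol\mu\triangleq\mathbb E\boldsymbol X$, its energy is $E_{\rm s}\triangleq\mathbb E\|\boldsymbol X\|^2>0$, and the SNR is
$$
\rho\triangleq\mathbb E[H^2]\,E_{\rm s}/N_0. \tag{2}
$$

### C. Probabilistic Shaping in BICM

The input is selected from an alphabet $\mathbb X=[\boldsymbol x_0,\dots,\boldsymbol x_{M-1}]$, $M=2^m$, by independent bits $C_0,\dots,C_{m-1}$, which are independent of $(\boldsymbol H,\boldsymbol Z)$. Write $i=\sum_k n_{i,k}2^k$ with $n_{i,k}\in\{0,1\}$. Then $\boldsymbol X=\boldsymbol x_i$ when $C_k=n_{i,k}$ for all $k$. Every binary labeling takes this form after the symbols are renumbered.

The label $i$ has probability $P_i=\prod_kP_{C_k}(n_{i,k})$. With $\mathbb P=[P_0,\dots,P_{M-1}]$, the pair $[\mathbb X,\mathbb P]$ is called a *constellation*. As in [10], we assume $0<P_{C_k}(0)<1$ for all $k$, since a constant bit can be deleted together with the symbols it excludes. Hence all $P_i$ are positive. It is convenient to use signs instead of bits:
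$$
S_k\triangleq(-1)^{C_k},\qquad \beta_k\triangleq\mathbb E S_k=P_{C_k}(0)-P_{C_k}(1).
$$

### D. The Hadamard Transform

The Hadamard transform is needed only to state the theorem in its original form. It is defined by
$$
\tilde{\boldsymbol x}_j\triangleq\frac1M\sum_{i=0}^{M-1}h_{i,j}\boldsymbol x_i,\qquad h_{i,j}\triangleq\prod_{k=0}^{m-1}(-1)^{n_{i,k}n_{j,k}}.
$$
The matrix $[h_{i,j}]$ is the $m$th Kronecker power of $\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$, so its square is $M$ times the identity. The $\tilde{\boldsymbol x}_j$ are therefore the unique coefficients for which
$$
\boldsymbol x_i=\sum_{j=0}^{M-1}h_{i,j}\tilde{\boldsymbol x}_j,\qquad i=0,\dots,M-1. \tag{3}
$$
Note that $h_{i,0}=1$ and $h_{i,2^k}=(-1)^{n_{i,k}}$.

## III. BICM at Low SNR

### A. Mutual Information

**Definition 1 (BICM-GMI).** The BICM-GMI, in bits per symbol, and its low-SNR slope are
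$$
I(\rho)\triangleq\sum_{k=0}^{m-1}I(C_k;\boldsymbol Y|\boldsymbol H),\qquad \alpha\triangleq\lim_{\rho\to0^+}\frac{I(\rho)}{\rho}.
$$

The limit is taken by letting $N_0\to\infty$ for a fixed constellation. Since $I(0)=0$, it is the derivative at zero used in [10]. The ratio of received bit energy to noise at rate $I(\rho)$ tends to $1/\alpha$.

The only analytic fact we need is the following form of a well-known expansion; cf. [5, Th. 4] and [14, Lemma 1].

**Lemma 1.** For any finite-valued input $\boldsymbol X$ to the channel (1),
$$
\lim_{N_0\to\infty}N_0\,I(\boldsymbol X;\boldsymbol Y|\boldsymbol H)=\mathbb E[H^2]\operatorname{Var}(\boldsymbol X)\log_2e.
$$

*Proof:* See the Appendix. □

### B. The Slope as a Fitting Error

The part of the symbol that is explained by bit $k$ alone is
$$
\boldsymbol A_k\triangleq\mathbb E[\boldsymbol X|C_k]-\boldsymbol\mu.
$$

**Theorem 2.** For every constellation as in Sec. II,
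$$
\frac{\alpha}{\log_2e}=\frac1{E_{\rm s}}\sum_{k=0}^{m-1}\mathbb E\|\boldsymbol A_k\|^2
=1-\frac1{E_{\rm s}}\,\mathbb E\Big\|\boldsymbol X-\sum_{k=0}^{m-1}\boldsymbol A_k\Big\|^2. \tag{4}
$$

*Proof:* The output depends on $C_k$ only through $\boldsymbol X$, so the chain rule gives
$$
I(C_k;\boldsymbol Y|\boldsymbol H)=I(\boldsymbol X;\boldsymbol Y|\boldsymbol H)-\sum_{u\in\{0,1\}}P_{C_k}(u)\,I(\boldsymbol X;\boldsymbol Y|\boldsymbol H,C_k=u).
$$
Conditioning on $C_k=u$ changes only the input distribution, so Lemma 1 applies to all three terms on the right. By (2) and the law of total variance,
$$
\lim_{\rho\to0^+}\frac{I(C_k;\boldsymbol Y|\boldsymbol H)}{\rho\log_2e}
=\frac{\operatorname{Var}(\boldsymbol X)-\mathbb E[\operatorname{Var}(\boldsymbol X|C_k)]}{E_{\rm s}}
=\frac{\mathbb E\|\boldsymbol A_k\|^2}{E_{\rm s}}.
$$
Summing over $k$ gives the first equality in (4).

The $\boldsymbol A_k$ are independent and have zero mean, so $\mathbb E\langle\boldsymbol A_k,\boldsymbol A_l\rangle=0$ for $k\ne l$. Conditioning on $C_k$ gives $\mathbb E\langle\boldsymbol X,\boldsymbol A_k\rangle=\mathbb E\langle\boldsymbol\mu+\boldsymbol A_k,\boldsymbol A_k\rangle=\mathbb E\|\boldsymbol A_k\|^2$. Expanding the square now yields
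$$
\mathbb E\Big\|\boldsymbol X-\sum_k\boldsymbol A_k\Big\|^2=E_{\rm s}-\sum_k\mathbb E\|\boldsymbol A_k\|^2,
$$
which is the second equality. □

**Remark 1.** The residual $\boldsymbol X-\sum_k\boldsymbol A_k$ has conditional mean $\boldsymbol\mu$ given any single bit, so it is orthogonal to every zero-mean function of that bit. Thus $\sum_k\boldsymbol A_k$ is the least-squares fit of $\boldsymbol X$ to the centered signs $S_k-\beta_k$, and the last term in (4) is the relative error of this fit.

### C. Numerical Example

**Example 1.** The Gray-labeled 4-ary pulse amplitude alphabet $[-3,-1,3,1]$ is given by $X=-S_1(2+S_0)$. Let $\beta_1=0$. Then $E_{\rm s}=5+4\beta_0$, $A_0=0$, and $A_1=-(2+\beta_0)S_1$. The residual is $-S_1(S_0-\beta_0)$, so
$$
\alpha=\Big(1-\frac{1-\beta_0^2}{5+4\beta_0}\Big)\log_2e.
$$
Uniform bits give $0.8\log_2e$, as in [6]. For $P_{C_0}(0)=0.35$, we get $\alpha\approx1.10$, the value reported in [10, Example 3] for the product of two such constellations.

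## IV. First-Order Optimal Constellations

By (4), $\alpha\le\log_2e$. We now determine when equality holds.

**Definition 2 ([8], [10]).** A constellation is *first-order optimal* (FOO) if $\alpha=\log_2e$, that is, if it attains the SL.

### A. FOO Constellations for Arbitrary Bit Probabilities

Statements (c) and (d) below are the conditions of [10, Th. 10] and [10, Th. 11], respectively. Statement (b) is their geometric form: the alphabet is a linear image of the hypercube $\{\pm1\}^m$, translated to have zero mean.

**Theorem 3 (Agrell and Alvarado).** Consider the channel of Sec. II-B and a constellation with independent bits satisfying $0<P_{C_k}(0)<1$. The following statements are equivalent.

(a) The constellation is FOO.

(b) There are vectors $\boldsymbol v_0,\dots,\boldsymbol v_{m-1}\in\mathbb R^N$ such that, for all values of the bits,
$$
\boldsymbol X=\sum_{k=0}^{m-1}(S_k-\beta_k)\boldsymbol v_k. \tag{5}
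$$

(c) The Hadamard transform satisfies both
$$
\tilde{\boldsymbol x}_0=\sum_{k=0}^{m-1}\tilde{\boldsymbol x}_{2^k}\big(P_{C_k}(1)-P_{C_k}(0)\big) \tag{6}
$$
and
$$
\tilde{\boldsymbol x}_j=\boldsymbol 0,\qquad\forall j\notin\{0\}\cup\{1,2,4,\dots,M/2\}. \tag{7}
$$

(d) $\boldsymbol\mu=\boldsymbol 0$ and (7) holds.

*Proof:* Since all $P_i$ are positive, (4) shows that (a) holds if and only if $\boldsymbol X=\sum_k\boldsymbol A_k$ for all values of the bits.

Any function of $C_k$ can be written as $\boldsymbol w+S_k\boldsymbol v$, and it has zero mean only if $\boldsymbol w=-\beta_k\boldsymbol v$. Hence $\boldsymbol A_k=(S_k-\beta_k)\boldsymbol v_k$ for some $\boldsymbol v_k$, and (a) implies (b). Conversely, (5) and independence give $\boldsymbol\mu=\boldsymbol 0$ and $\boldsymbol A_k=(S_k-\beta_k)\boldsymbol v_k$. Then $\boldsymbol X=\sum_k\boldsymbol A_k$, and (b) implies (a).

It remains to change notation. By the uniqueness in (3), condition (7) holds if and only if $\boldsymbol X=\boldsymbol w+\sum_kS_k\boldsymbol v_k$ for some vectors $\boldsymbol w$ and $\boldsymbol v_k$. In that case $\boldsymbol w=\tilde{\boldsymbol x}_0$ and $\boldsymbol v_k=\tilde{\boldsymbol x}_{2^k}$, and
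$$
\boldsymbol\mu=\tilde{\boldsymbol x}_0+\sum_k\beta_k\tilde{\boldsymbol x}_{2^k}.
$$
Each of (b), (c), and (d) says that $\boldsymbol X$ has this form and that this vector is zero. □

### B. Relation to Uniform Distributions

The main theorem is now proved. Since (7) does not involve $\mathbb P$, the FOO alphabets for two choices of bit probabilities differ only by translations. Theorem 2 also recovers the conclusion of [10, Th. 8] for constellations that are not FOO, by means of the standard biased Fourier basis [15, Ch. 8].

**Corollary 4.** For every constellation as in Sec. II, there is a constellation with uniform bits, possibly with coinciding symbols, that has the same $\boldsymbol\mu$, $E_{\rm s}$, and $\alpha$.

*Proof:* Let $U_k=(S_k-\beta_k)/\sqrt{1-\beta_k^2}$. The $M$ products $\prod_{k\in T}U_k$, for $T\subseteq\{0,\dots,m-1\}$, are orthonormal and hence form a basis for the real functions of the bits. Write $\boldsymbol X=\sum_T\boldsymbol a_T\prod_{k\in T}U_k$. Then $\boldsymbol\mu=\boldsymbol a_\varnothing$, $E_{\rm s}=\sum_T\|\boldsymbol a_T\|^2$, and $\boldsymbol A_k=\boldsymbol a_{\{k\}}U_k$. By (4), all three parameters depend only on the coefficients $\boldsymbol a_T$. It suffices to use the same coefficients with uniform bits. □

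### C. Numerical Example

**Example 2.** The 8-AMPM alphabet of [10, Example 6] is
$$
\boldsymbol X=S_0[-1,1]+S_1[1,0]+S_2[-1,-1].
$$
Its mean is $\boldsymbol\mu=[\beta_1-\beta_0-\beta_2,\ \beta_0-\beta_2]$, so by Theorem 3 it is FOO if and only if $\beta_0=\beta_2=\beta_1/2$. For other bit probabilities, the residual in (4) is the constant $\boldsymbol\mu$. For instance, $P_{C_k}(0)=0.40,\,0.55,\,0.60$ gives $\|\boldsymbol\mu\|^2=0.17$ and $E_{\rm s}=5$. The loss with respect to the SL is then about 0.15 dB, and subtracting $\boldsymbol\mu$ from each symbol removes it.

## V. Conclusions

For independent bits and the channel of Sec. II, the ratio $\alpha/\log_2e$ is the fraction of the symbol energy captured by a linear fit to the centered bits (Theorem 2). The characterization of Agrell and Alvarado is the case of an exact fit (Theorem 3). Independence makes the contributions of the bits orthogonal whatever their biases, which is why uniform and nonuniform bits can be handled by the same argument.

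## Appendix: Proof of Lemma 1

We use the standard decomposition of mutual information relative to the noise distribution, as in [14, eq. (65)]. The remainder is bounded by the usual second-moment calculation for Gaussian mixtures, as in [16].

Fix $\boldsymbol H=\boldsymbol h$, and put
$$
t=1/N_0,\qquad\boldsymbol W=\boldsymbol h\circ(\boldsymbol X-\mathbb E\boldsymbol X),\qquad\boldsymbol V=\boldsymbol W+\boldsymbol Z.
$$
The vector $\boldsymbol V$ is a translate of the output and depends on $\boldsymbol X$ only through $\boldsymbol W$. Hence $J(\boldsymbol h)\triangleq I(\boldsymbol X;\boldsymbol Y|\boldsymbol H=\boldsymbol h)=I(\boldsymbol W;\boldsymbol V)$, which we measure in nats.

Let $q$ and $p$ be the densities of $\boldsymbol Z$ and $\boldsymbol V$. Since $q(\boldsymbol y-\boldsymbol w)/q(\boldsymbol y)=\exp(2t\langle\boldsymbol w,\boldsymbol y\rangle-t\|\boldsymbol w\|^2)$,
$$
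J(\boldsymbol h)=\mathbb E\ln\frac{q(\boldsymbol V-\boldsymbol W)}{q(\boldsymbol V)}-\mathbb E\ln\frac{p(\boldsymbol V)}{q(\boldsymbol V)}=t\,\mathbb E\|\boldsymbol W\|^2-D, \tag{8}
$$
where $D\ge0$ is the relative entropy of $p$ with respect to $q$.

Let $\boldsymbol W'$ be a copy of $\boldsymbol W$ that is independent of $(\boldsymbol W,\boldsymbol Z)$, so that $p(\boldsymbol y)=\mathbb E\,q(\boldsymbol y-\boldsymbol W')$. Jensen's inequality and the Gaussian identity $\mathbb E\,e^{2t\langle\boldsymbol w,\boldsymbol Z\rangle}=e^{t\|\boldsymbol w\|^2}$ give
$$
D\le\ln\mathbb E\frac{p(\boldsymbol V)}{q(\boldsymbol V)}
=\ln\mathbb E\,e^{2t\langle\boldsymbol W',\boldsymbol W+\boldsymbol Z\rangle-t\|\boldsymbol W'\|^2}
=\ln\mathbb E\,e^{2t\langle\boldsymbol W',\boldsymbol W\rangle}.
$$
The last expectation is a finite sum, so the right-hand side is a smooth function of $t$. At $t=0$, its value is $0$ and its derivative is $2\|\mathbb E\boldsymbol W\|^2=0$. Thus $D/t\to0$ as $t\to0^+$, and (8) gives
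$$
0\le J(\boldsymbol h)/t\le\mathbb E\|\boldsymbol W\|^2,\qquad \lim_{t\to0^+}J(\boldsymbol h)/t=\mathbb E\|\boldsymbol W\|^2.
$$

As a function of $\boldsymbol h$, the upper bound does not depend on $t$, and its average over the fading is $\mathbb E[H^2]\operatorname{Var}(\boldsymbol X)<\infty$. By dominated convergence, $\mathbb E[J(\boldsymbol H)]/t$ tends to this value. Converting from nats to bits completes the proof. □

## References

[1] E. Zehavi, "8-PSK trellis codes for a Rayleigh channel," *IEEE Trans. Commun.*, vol. 40, no. 5, 1992.

[2] G. Caire, G. Taricco, and E. Biglieri, "Bit-interleaved coded modulation," *IEEE Trans. Inf. Theory*, vol. 44, no. 3, 1998.

[3] A. Martinez, A. Guillén i Fàbregas, G. Caire, and F. Willems, "Bit-interleaved coded modulation revisited: A mismatched decoding perspective," *IEEE Trans. Inf. Theory*, vol. 55, no. 6, 2009.

[4] A. Guillén i Fàbregas and A. Martinez, "Shaping bits," arXiv:1001.3036, 2010.

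[5] S. Verdú, "Spectral efficiency in the wideband regime," *IEEE Trans. Inf. Theory*, vol. 48, no. 6, 2002.

[6] A. Martinez, A. Guillén i Fàbregas, G. Caire, and F. Willems, "Bit-interleaved coded modulation in the wideband regime," *IEEE Trans. Inf. Theory*, vol. 54, no. 12, 2008.

[7] C. Stierstorfer and R. F. H. Fischer, "Asymptotically optimal mappings for BICM with M-PAM and M²-QAM," *Electron. Lett.*, vol. 45, no. 3, 2009.

[8] E. Agrell and A. Alvarado, "Optimal alphabets and binary labelings for BICM at low SNR," *IEEE Trans. Inf. Theory*, vol. 57, no. 10, 2011; preprint arXiv:1001.4548.

[9] P. Knagenhjelm and E. Agrell, "The Hadamard transform—a tool for index assignment," *IEEE Trans. Inf. Theory*, vol. 42, no. 4, 1996.

[10] E. Agrell and A. Alvarado, "Signal shaping for BICM at low SNR," *IEEE Trans. Inf. Theory*, vol. 59, no. 4, 2013; arXiv:1202.6404.

[11] E. Agrell and A. Alvarado, "Achieving the Shannon limit with probabilistically shaped BICM," in *Proc. IEEE Int. Symp. Inf. Theory*, 2012, pp. 2421–2425.

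[12] J. Hájek, "Asymptotic normality of simple linear rank statistics under alternatives," *Ann. Math. Statist.*, vol. 39, no. 2, 1968.

[13] W. Hoeffding, "A class of statistics with asymptotically normal distribution," *Ann. Math. Statist.*, vol. 19, no. 3, 1948.

[14] D. Guo, S. Shamai (Shitz), and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, no. 4, 2005; arXiv:cs/0412108.

[15] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[16] Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
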